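\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Masked Attention Head Is Worth Two Eligibility Traces:\\
Heads versus Horizons in In-Context Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear transformer can run temporal difference (TD) learning in its forward pass, and an attention mask turns this into TD($\lambda$). The mask is part of the architecture, whereas the discount factor arrives with the prompt. We determine what this costs. For any fixed summable Toeplitz masks, we give an exact formula for the best long-context approximation factor of a linear transformer of any depth and width. If the effective horizon varies by a factor $T$, the best factor with $K$ masks lies between $\frac14T^{1/(8K)}$ and $2T^{1/(8K)}$. A factor $1+\epsilon$ takes $(1+o(1))\log T\log(1/\epsilon)/(2\pi^2)$ masks. TD($\lambda$) masks are polynomially suboptimal in $T$ for every $K$, while differences of two such masks are optimal within a factor $\sqrt2$.
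\end{abstract}

\section{Introduction}
In in-context policy evaluation, a network with frozen parameters reads a trajectory from a new task and predicts the value of a query state. \citet{wang2025} show that each layer of a linear transformer can perform one step of batch TD(0). By changing the attention mask they obtain TD($\lambda$), and with two differently masked heads they obtain average-reward TD.

In their discounted constructions, the discount factor $\gamma$ enters through the prompt, so one network serves every $\gamma$. The decay of the eligibility trace, however, is written into the mask and cannot follow $\gamma$. This matters when the value function $v$ is not linear in the features. Let $\Pi v$ be its best linear approximation, and let $\hat v$ be the prediction from a long context. The standard guarantee has the form
\[
\norm{\hat v-v}\le\alpha\,\norm{\Pi v-v},
\]
where $\alpha$ is called the \emph{approximation factor}. A trace that decays at rate $\gamma$ gives $\alpha=1$. A mismatched trace can give a very large $\alpha$. A transformer is not obliged to run TD($\lambda$), though. It may combine heads, use memory rows, and apply any number of layers. This leads to three questions.
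\begin{enumerate}
\item[(Q1)] Can a masked head do more than TD($\lambda$)?
\item[(Q2)] For given masks, what is the best approximation factor over all weights, widths and depths?
\item[(Q3)] Which masks are best for a range of discount factors, and how many are needed?
\end{enumerate}

First, we show that one head can carry two eligibility traces. Its mask is the difference of two TD($\lambda$) masks, and its key mixes the current and next features. Thus $K$ heads can run TD with any linear combination of $2K$ traces (Theorem~\ref{thm:construct}).

Second, we answer (Q2) exactly. Any $K$ masks determine a space $\fE$ of traces of dimension at most $2K$. The best factor at discount $\gamma$ is $(1-\kappa^2)^{-1/2}$, where $\kappa$ is the least relative error with which $\fE$ approximates $1/(1-\gamma z)$ on the unit circle (Theorem~\ref{thm:exact}). The lower bound comes from two tasks with opposite value functions on which every transformer makes the same prediction. In the worst case, therefore, nothing the architecture can compute beats TD with a well-chosen trace. As a by-product we find the sharp approximation factor of ordinary TD($\lambda$), which is smaller than the classical bound.

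Third, we optimize over the masks (Theorem~\ref{thm:heads}). Table~\ref{tab} summarizes the outcome. For example, on $\gamma\in[0.5,0.999]$ no transformer with the TD(0) mask has a factor below $22$. One head with our mask achieves $1.22$, and two heads achieve $1.014$.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
Masks & Traces available & Best approximation factor\\
\midrule
TD(0) mask & $1$ & at least $\frac12T^{1/2}$\\
$K$ TD($\lambda$) masks & $K+1$ & at least $T^{1/(4K+2)}/(2\sqrt{K+1})$\\
$K$ suitable difference masks & $2K$ & at most $2T^{1/(8K)}$\\
Any $K$ masks & at most $2K$ & at least $\frac14T^{1/(8K)}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Depth and width are unrestricted. $T$ is the ratio of the longest to the shortest horizon.}
\end{table}

\section{Related Works}
Question (Q1) concerns the algorithms that a forward pass can express. Our starting point is Section~6 of \citet{wang2025}. We combine their TD($\lambda$) mask with the mixed keys of their residual gradient construction. Later work treats pretraining \citep{wang2025b}, chain of thought \citep{xie2026a}, nonlinear attention \citep{xie2026b,he2026}, and control \citep{liang2026}. \citet{zhao2026} prove logarithmic upper and lower bounds on the depth needed to reproduce a given number of in-context iterations. The obstruction studied here persists at every depth. Outside transformers, sums of traces appear in \citet{yu2018}, and values at several discount factors are studied by \citet{romoff2019} and \citet{tang2021}.

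Question (Q2) concerns approximation factors. The contraction analysis of TD($\lambda$) is due to \citet{tvr1997}; see also \citet{tagorti2015}. Our upper bound is the usual Pythagorean form of that argument, with von Neumann's inequality supplying the contraction modulus. Instance-dependent bounds are given by \citet{yu2010} and, for multi-step methods, by \citet{duan2022}. The closest lower bounds are those of \citet{mou2020} and \citet{amortila2023}. They show that the TD(0) solution is optimal up to constants when the data are independent transitions. Such bounds do not apply to a learner that reads a trajectory, since that learner can attain factor $1$. Our lower bound is for trajectory data and has the exact constant. Like \citet{amortila2023}, we work in the infinite-data limit and use indistinguishable tasks.

Question (Q3) reduces to low-rank approximation of a Cauchy kernel in relative error. The rational approximants we use are classical \citep{bt2017}. \citet{moussa2020} proves that they are optimal on separated \emph{real} domains, and explains why his lower bound does not carry over to complex ones. One of our domains is the unit circle. The first bound in our Lemma~\ref{lem:width} uses only real points and is a variant of his. The second uses the circle, and it gives the constant $1/(2\pi^2)$.

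\section{Background}
\textbf{Policy Evaluation.}
A task consists of a finite irreducible Markov chain $(S_t)$, rewards $R_{t+1}=r(S_t,S_{t+1})$, and features $\phi_t=\phi(S_t)\in\R^d$. Expectations refer to the two-sided stationary chain, whose marginal is $\mu$. We assume that $\Sigma\doteq\E[\phi_0\phi_0^\top]$ is invertible. The value function is $v(s)\doteq\E[\sum_{t\ge0}\gamma^tR_{t+1}\mid S_0=s]$. Functions of the state carry the norm of $L^2(\mu)$. We write $\Phi w\doteq\phi(\cdot)^\top w$ and let $\Pi$ be the orthogonal projection onto the range of $\Phi$. A task is \emph{$\omega$-regular} if $|r|\le1$, $\norm{\phi(s)}_2\le1$ for all $s$, and $\Sigma\succeq\omega I$. After rescaling, every task is $\omega$-regular for some $\omega>0$.

The discount factor lies in $\Gamma=[\gamma_-,\gamma_+]\subset(0,1)$. The \emph{horizon ratio} of $\Gamma$ is
\[
T\doteq\frac{\sigma(\gamma_-)}{\sigma(\gamma_+)},\qquad\text{where }\sigma(\gamma)\doteq\frac{1-\gamma}{1+\gamma}.
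\]
It is within a factor $2$ of $(1-\gamma_-)/(1-\gamma_+)$.

\medskip\noindent\textbf{Masked Linear Transformers.}
We use the prompt and the attention of \citet{wang2025}, with $K$ heads:
\begin{equation}\label{eq:model}
Z_0=\begin{bmatrix}\phi_0&\cdots&\phi_{n-1}&\phi(s)\\ \gamma\phi_1&\cdots&\gamma\phi_n&0\\ R_1&\cdots&R_n&0\end{bmatrix},\qquad
Z_{l+1}=Z_l+\frac1n\sum_{h=1}^KP_{l,h}Z_lM_hZ_l^\top Q_{l,h}Z_l .
\end{equation}
The prompt may be extended by a row whose entries all equal $\gamma$, and by any number of zero rows that serve as memory. The output is minus the bottom-right entry of $Z_L$. The depth $L$ and the weights $P_{l,h},Q_{l,h}$ are arbitrary but do not depend on $n$. Our lower bounds also allow any number of heads to share a mask. So $K$ really counts the distinct masks in the network.

Each mask has a zero last row and column. On the context, $M_h[t,u]=f_{h,t-u}$, where $(f_{h,k})_{k\in\mathbb Z}$ is real and absolutely summable. Masks may be signed and non-causal. We identify a sequence with its \emph{symbol} $f(z)=\sum_kf_kz^k$ on $|z|=1$, and call it \emph{causal} if $f_k=0$ for $k<0$. The TD($\lambda$) mask of \citet{wang2025} with decay $\beta\in[0,1)$ has symbol
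\[
k_\beta(z)\doteq\frac1{1-\beta z},
\]
and the TD(0) mask has symbol $k_0=1$. Theorem~\ref{thm:robust} treats masks that are not Toeplitz.

\medskip\noindent\textbf{Approximation Factor.}
As $n\to\infty$, the output converges almost surely to a limit $\hat v(s)$ (Appendix~\ref{app:prelim}). Given masks $f=(f_1,\dots,f_K)$, call $\alpha\ge 0$ \emph{achievable} if, for all $d$ and all $\omega,\epsilon>0$, some transformer with these masks satisfies
\[
\norm{\hat v-v}\le\alpha\norm{\Pi v-v}+\epsilon
\]
for all $\omega$-regular tasks of dimension $d$ and all $\gamma\in\Gamma$. Let $\alpha(f,\Gamma)$ be the infimum of the achievable $\alpha$, or $\infty$ if there is none.

\section{One Head Can Carry Two Eligibility Traces}
For a summable symbol $g$, define
\[
A(g)\doteq\sum_kg_k\,\E[\phi_0(\phi_k-\gamma\phi_{k+1})^\top],\qquad b(g)\doteq\sum_kg_k\,\E[\phi_0R_{k+1}].
\]
When $g$ is causal, TD with the trace $\sum_kg_k\phi_{t-k}$ has expected update $b(g)-A(g)w$. Its quality is governed by the distance of $(1-\gamma z)g$ from $1$. For a finite-dimensional real space $\fE$ of symbols, let
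\[
\kappa(\fE,\gamma)\doteq\min_{g\in\fE}\ \norm{1-(1-\gamma z)g}_\infty\in[0,1],
\]
where $\norm{\cdot}_\infty$ is the supremum norm on the unit circle.

\begin{lemma}\label{lem:fixed}
Let $g$ be causal and summable with $\norm{1-(1-\gamma z)g}_\infty\le\kappa<1$. On every $\omega$-regular task, $\norm{I-A(g)}_2\le1-(1-\kappa)\omega$, and $w_g\doteq A(g)^{-1}b(g)$ satisfies
\[
\norm{\Phi w_g-v}\le(1-\kappa^2)^{-1/2}\norm{\Pi v-v}.
\]
\end{lemma}

\begin{lemma}\label{lem:blaschke}
Let $\beta_1,\dots,\beta_m\in[0,1)$ be distinct and let $\fE=\operatorname{span}\{k_{\beta_1},\dots,k_{\beta_m}\}$. Define
\begin{equation}\label{eq:B}
B(z)\doteq\prod_{i=1}^m\frac{z-\beta_i}{1-\beta_iz},\qquad g_\gamma(z)\doteq\frac{1-B(\gamma)B(z)}{1-\gamma z}.
\end{equation}
Then $\kappa(\fE,\gamma)=|B(\gamma)|$, and $g_\gamma$ belongs to $\fE$ and attains the minimum.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. We now put two traces into each head. Take $m=2K$ and define the \emph{difference masks}
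\begin{equation}\label{eq:diff}
f_h\doteq k_{\beta_{2h-1}}-k_{\beta_{2h}},\qquad\text{so that}\qquad f_h/z=\beta_{2h-1}k_{\beta_{2h-1}}-\beta_{2h}k_{\beta_{2h}}.
\end{equation}
A key that reads $\phi_u$ produces the trace $f_h$. A key that reads $\phi_{u+1}$ produces $f_h/z$. These two symbols span both geometric traces. Hence there are scalars $a_h,a_h'$, depending on $\gamma$, with $g_\gamma=\sum_h(a_hf_h+a_h'f_h/z)$. Set
\begin{equation}\label{eq:weights}
P_{l,h}\doteq\begin{bmatrix}0_{2d\times2d}&0\\0&1\end{bmatrix},\qquad
Q_{l,h}\doteq\begin{bmatrix}-a_hI_d&a_hI_d&0\\-(a_h'/\gamma)I_d&(a_h'/\gamma)I_d&0\\0&0&0\end{bmatrix}.
\end{equation}

\begin{theorem}[Forward pass as TD with $2K$ traces]\label{thm:construct}
The $L$-layer transformer with masks \eqref{eq:diff}, weights \eqref{eq:weights} and no extra rows outputs $\phi(s)^\top w_L$, where $w_0=0$,
\[
w_{l+1}=w_l+\frac1n\sum_{t=0}^{n-1}\big(R_{t+1}+\gamma w_l^\top\phi_{t+1}-w_l^\top\phi_t\big)e_t,\qquad
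e_t\doteq\sum_{h=1}^K\sum_{u=0}^{t-1}f_{h,t-u}(a_h\phi_u+a_h'\phi_{u+1}).
\]
Let $\kappa=|B(\gamma)|$ and $\alpha=(1-\kappa^2)^{-1/2}$. On every $\omega$-regular task,
\[
\norm{\hat v-v}\le\alpha\norm{\Pi v-v}+\frac{2\alpha}{(1-\gamma)\sqrt\omega}\big(1-(1-\kappa)\omega\big)^L .
\]
\end{theorem}

The proof is in Appendix~\ref{app:construct}. This network has the same width as the TD(0) construction and shares its weights across layers. Only $2K$ scalars depend on $\gamma$. The next theorem removes this dependence, at the price of a larger network.

\section{Transformers Cannot Beat Their Best Trace}
Write $f^*(z)\doteq f(1/z)$. Given masks $f_1,\dots,f_K$, define the \emph{visible space} and the \emph{trace space}
\[
\fV\doteq\operatorname{span}\{f_h,\ f_h/z,\ f_h^*,\ f_h^*/z:\ 1\le h\le K\},\qquad
\fE\doteq\{g\in\fV:\ g\text{ is causal}\}.
\]
The involution $g\mapsto g^*/z$ preserves $\fV$. It sends causal symbols to symbols supported on negative indices. So $\fE$ and its image meet only in $0$, which gives $2\dim\fE\le\dim\fV\le4K$. Thus
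\begin{equation}\label{eq:dim}
\dim\fE\le2K,
\end{equation}
with equality for the difference masks.

\begin{theorem}[Exact approximation factor]\label{thm:exact}
For all masks $f$ and every $\Gamma$,
\[
\alpha(f,\Gamma)=\sup_{\gamma\in\Gamma}\big(1-\kappa(\fE,\gamma)^2\big)^{-1/2}.
\]
Moreover, fix $\gamma$ and $0\le\alpha<(1-\kappa(\fE,\gamma)^2)^{-1/2}$. There are two tasks with $d=1$, differing only in the sign of the reward, such that every transformer with these masks has the same $\hat v$ on both. On one of them,
\begin{equation}\label{eq:fail}
\norm{\hat v-v}\ge\norm v>\alpha\norm{\Pi v-v}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The mask in \eqref{eq:model} sits between the values and the keys. As a result, every layer sees the context only through the $K$ matrices $Z_0M_hZ_0^\top$. The feature--reward correlations that these reveal are the vectors $b(g)$ for $g\in\fV$. We build a task on which all of them vanish, although the cosine between $v$ and the feature is almost $\kappa$. A minimax argument handles the causal symbols, and reward noise that leaks faintly into later features cancels the others. The tasks depend only on $f$, $\gamma$ and $\alpha$. So the lower bound holds even for weights tuned to $\gamma$, and hence for every pretraining method.

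\begin{corollary}[TD($\lambda$) masks]\label{cor:masks}
Consider the TD(0) mask together with $K\ge0$ TD($\lambda$) masks of distinct decays $\beta_h\in(0,1)$. Then
\[
\alpha(f,\Gamma)=\max_{\gamma\in\Gamma}\Big(1-\gamma^2\prod_{h=1}^K\Big(\frac{\gamma-\beta_h}{1-\beta_h\gamma}\Big)^2\Big)^{-1/2}\ \ge\ \frac{T^{1/(4K+2)}}{2\sqrt{K+1}}.
\]
For $K\ge1$, removing the TD(0) mask does not change this value.
\end{corollary}

With $K=0$, this says that in-context TD(0) has the best possible factor for its mask. The same tools apply to TD($\lambda$) outside any transformer.

\begin{corollary}[Sharp factor of TD($\lambda$)]\label{cor:tdl}
Let $\lambda\in[0,1]$, and let $w$ be the fixed point of linear TD($\lambda$), whose trace decays at rate $\gamma\lambda$. On every task,
\[
\norm{\Phi w-v}\le\frac{1-\gamma^2\lambda}{\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}\,\norm{\Pi v-v},
\]
and no smaller constant is valid for all tasks.
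\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cors}. The classical contraction modulus $\gamma(1-\lambda)/(1-\gamma\lambda)$ gives the constant $(1-\gamma\lambda)/\sqrt{(1-\gamma)(1+\gamma-2\gamma\lambda)}$. For $0<\lambda<1$ this is strictly larger, by a factor that tends to $\sqrt{1+\lambda}$ as $\gamma\to1$.

\section{Difference Masks Are Nearly Optimal}
Assume $T>1$, and let $\alpha_K$ be the infimum of $\alpha(f,\Gamma)$ over all choices of $K$ masks. We need two classical facts.

The first concerns the Gr\"otzsch modulus $\Lambda(s)\doteq\frac\pi2\mathsf K(\sqrt{1-s^2})/\mathsf K(s)$, where $\mathsf K$ is the complete elliptic integral of the first kind. For $0<s<1$ \citep[Chapter~5]{avv1997},
\begin{equation}\label{eq:grotzsch}
\log(1/s)<\Lambda(s)<\log(4/s),\qquad\Lambda(s)\,\Lambda(\sqrt{1-s^2})=\pi^2/4 .
\end{equation}

The second is the solution of Zolotarev's third problem on two symmetric intervals (\citealp[Chapter~9]{akhiezer1990}; \citealp[Section~3]{bt2017}; \citealp[Section~3.1]{moussa2020}). We state it after the change of variables $\frac{\gamma-\beta}{1-\beta\gamma}=\frac{\sigma(\beta)-\sigma(\gamma)}{\sigma(\beta)+\sigma(\gamma)}$. For every $m\ge1$ there are distinct \emph{Zolotarev decays} $\beta_1,\dots,\beta_m\in\Gamma$ and points $\gamma_0<\dots<\gamma_m$ in $\Gamma$ such that $B$ in \eqref{eq:B} satisfies
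\begin{equation}\label{eq:zolo}
\max_\Gamma|B|=\delta_m,\qquad B(\gamma_j)=(-1)^{m-j}\delta_m,\qquad\text{where }\ \Lambda(\delta_m^2)=\frac{\pi^2m}{\Lambda(1/T)} .
\end{equation}
Explicitly, $\sigma(\beta_i)=\sigma(\gamma_-)\operatorname{dn}\big(\frac{2i-1}{2m}\mathsf K(s),s\big)$ with $s=\sqrt{1-T^{-2}}$.

These decays are the best choice among geometric traces. The next lemma shows that traces of any other shape gain little.

\begin{lemma}\label{lem:width}
Every real space $\fE$ of bounded causal symbols with $\dim\fE\le m$ satisfies
\[
\max_{0\le j\le m}\kappa(\fE,\gamma_j)\ge\max\{\delta_m^2,\ \delta_m/\sqrt2\}.
\]
The bound $\delta_m/\sqrt2$ holds without causality.
\end{lemma}

\begin{theorem}[Heads versus horizons]\label{thm:heads}
Let $K\ge1$ and $\bar\alpha\doteq(1-\delta_{2K}^2)^{-1/2}$. The difference masks with the $2K$ Zolotarev decays have $\alpha(f,\Gamma)=\bar\alpha$. Moreover:
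\begin{enumerate}
\item[(a)] $\alpha_K\ge\bar\alpha/\sqrt2$ and $\alpha_K^2-1\ge(\bar\alpha^2-1)/3$.
\item[(b)] $\frac14T^{1/(8K)}\le\alpha_K\le2T^{1/(8K)}$.
\item[(c)] For $0<\epsilon<\frac12$, the least $K$ with $\alpha_K^2\le1+\epsilon$ satisfies
\[
\frac{\log T\,\log(1/(2\epsilon))}{2\pi^2}\le K\le\Big\lceil\frac{\log(4T)\log(8/\epsilon)}{2\pi^2}\Big\rceil .
\]
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:heads}. The two sides of (c) are asymptotically equal as $T\to\infty$ and $\epsilon\to0$. The factors $1.22$ and $1.014$ in the introduction follow from $\delta_{2K}^2<4\exp(-2\pi^2K/\log(4T))$.

\medskip\noindent\textbf{Other Masks and Rewards.}
One of the average-reward masks of \citet{wang2025} is not Toeplitz, although its operator norm is at most $3$ by Hardy's inequality. Also, the rewards of our hard tasks depend on the transition. They fit the form $r(S_t,A_t)$ of their decision process, but not the simplified form $r(S_t)$. Neither feature is responsible for the trade-off.

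\begin{theorem}\label{thm:robust}
For each $n$, let $M_1,\dots,M_K$ be any deterministic masks with zero last row and column, whose operator norms are bounded uniformly in $n$. Call $\alpha\ge0$ \emph{excluded} if there are $\gamma\in\Gamma$, two tasks, and a sequence of context lengths tending to infinity with the following property. Along the sequence, the output of every transformer converges in probability on both tasks, and its limit satisfies \eqref{eq:fail} on one of them.
\begin{enumerate}
\item[(a)] Every $\alpha<(1-\max\{\delta_{2K}^4,\delta_{2K}^2/2\})^{-1/2}$ is excluded.
\item[(b)] Every $\alpha<\max\{\frac14T^{1/(16K)},(1-\delta_{4K}^2/2)^{-1/2}\}$ is excluded by tasks with $R_{t+1}=r(S_t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:robust}. All the lower bounds of Theorem~\ref{thm:heads} are derived from the threshold in (a), so they extend to these masks. By (b), those of Theorem~\ref{thm:heads}(b,c) hold for state rewards with $K$ replaced by $2K$.

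\section{Conclusion}
The best worst-case bias of a masked linear transformer is determined by a space of at most $2K$ eligibility traces. Depth, width and pretraining cannot enlarge this space. Difference masks fill it, and with Zolotarev decays they are nearly optimal for every range of horizons.

The results have limits. First, they concern a fixed network as the context grows, and they say nothing about variance at finite $n$. Second, the lower bounds rely on the architecture \eqref{eq:model}. They do not cover softmax attention, feed-forward layers, or masks placed between keys and queries. Third, the network that reads $\gamma$ from its prompt comes from polynomial approximation, and we give no bound on its size. The small network of Theorem~\ref{thm:construct} needs $2K$ scalars to be set from $\gamma$. Finally, for rewards that depend only on the current state, the exponent of $T$ is located only between $1/(16K)$ and $1/(8K)$.

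\appendix
\section{Proofs}
\subsection{Preliminaries}\label{app:prelim}
All symbols and polynomials have real coefficients. Integrals over the circle use normalized arc length. We write $\ip fg=\sum_kf_kg_k=\int f\bar g$ for the inner product of $L^2$, and $H^2$ for the causal part of $L^2$.

Let $x_t$ be the context column of $Z_0$ that starts with $\phi_t$, and let $G_h\doteq\frac1nZ_0M_hZ_0^\top$. Induction on \eqref{eq:model} gives $Z_l=U_lZ_0$, where
\[
U_0=I,\qquad U_{l+1}=U_l+\sum_hP_{l,h}U_lG_hU_l^\top Q_{l,h}U_l .
\]
Therefore \emph{the output is a fixed polynomial in $G_1,\dots,G_K$ and the query column}. \citet{vlad2024} use a similar reduction for in-context regression.

The columns are bounded and $f_h$ is summable. The ergodic theorem at each lag, with dominated convergence over the lags, gives almost surely
\[
G_h\to\bar G_h\doteq\sum_kf_{h,k}\,\E[x_kx_0^\top].
\]
So $\hat v$ exists and is obtained by evaluating the polynomial at $\bar G=(\bar G_1,\dots,\bar G_K)$. Label the three row blocks of the prompt by $\phi,\phi',R$. By stationarity,
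\begin{equation}\label{eq:blocks}
\begin{aligned}
\bar G_h[R,\phi]^\top&=b(f_h),&\qquad\bar G_h[R,\phi']^\top&=\gamma\,b(f_h/z),\\
\bar G_h[\phi,R]&=b(f_h^*),&\bar G_h[\phi',R]&=\gamma\,b(f_h^*/z).
\end{aligned}
\end{equation}
For instance, $\bar G_h[\phi',R]=\gamma\sum_kf_{h,k}\E[\phi_{k+1}R_1]=\gamma\sum_kf_{h,k}\E[\phi_0R_{-k}]$, and $f_{h,k}$ is the coefficient of $z^{-k-1}$ in $f_h^*/z$.

Each coordinate of $\phi_t-\gamma\phi_{t+1}$ is a difference of two entries of $x_t$. Putting it in place of $R_{t+1}$ gives the same four identities for the columns of $A(\cdot)$. Hence, for each $g\in\fV$, both $A(g)$ and $b(g)$ are linear in $\bar G$, with coefficients continuous in $\gamma$.

\subsection{Proofs of Lemmas \ref{lem:fixed} and \ref{lem:blaschke}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:fixed}]
The transition operator $\fP$ has norm at most $1$ on $L^2(\mu)$. Von Neumann's inequality states that $\norm{q(\fP)}\le\norm q_\infty$ for every polynomial $q$. It extends to causal summable $q$ by truncation. Thus $H\doteq I-g(\fP)(I-\gamma\fP)$ has norm at most $\kappa$.

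Let $\Phi^*$ be the adjoint of $\Phi$, so that $\Phi^*\Phi=\Sigma$. For $k\ge0$ we have $\E[\phi_0\phi_k^\top]=\Phi^*\fP^k\Phi$. The Bellman equation gives $\E[\phi_0R_{k+1}]=\Phi^*\fP^k(I-\gamma\fP)v$. Hence
\[
A(g)=\Phi^*(I-H)\Phi,\qquad b(g)=\Phi^*(I-H)v .
\]
Put $C\doteq(I-\Sigma)+\kappa\Sigma$. Since $\omega I\preceq\Sigma\preceq I$, Cauchy--Schwarz gives, for unit vectors $x$ and $y$,
\[
|x^\top(I-A(g))y|\le|x^\top(I-\Sigma)y|+\kappa\norm{\Phi x}\norm{\Phi y}\le\sqrt{x^\top Cx}\sqrt{y^\top Cy}\le1-(1-\kappa)\omega .
\]
In particular, $A(g)$ is invertible. The error $e\doteq\Phi w_g-v$ satisfies $\Phi^*(I-H)e=0$, that is, $\Pi e=\Pi He$. Therefore
\[
\norm e^2=\norm{\Pi e}^2+\norm{\Pi v-v}^2\le\kappa^2\norm e^2+\norm{\Pi v-v}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blaschke}]
If $\gamma$ is one of the $\beta_i$, then $B(\gamma)=0$ and $g_\gamma=k_\gamma$, so the statement is clear. Suppose otherwise. Counting dimensions shows that $\fE$ consists of the functions $p(z)/\prod_i(1-\beta_iz)$ with $\deg p<m$. Since $B(1/\gamma)=1/B(\gamma)$, the numerator of $1-B(\gamma)B(z)$ is divisible by $1-\gamma z$. So $g_\gamma\in\fE$. Its error is $B(\gamma)B(z)$, which has modulus $|B(\gamma)|$ on the circle.

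For any $g\in\fE$, the error $q\doteq1-(1-\gamma z)g$ satisfies $q(1/\gamma)=1$. The quotient $q/B$ is a polynomial of degree at most $m$ divided by $\prod_i(z-\beta_i)$. It is therefore holomorphic on $|z|\ge1$, including at infinity. The maximum principle gives $\norm q_\infty=\norm{q/B}_\infty\ge1/|B(1/\gamma)|=|B(\gamma)|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:construct}}\label{app:construct}
\begin{proof}
By the form of $P_{l,h}$, only the last row changes. Denote its context entries after $l$ layers by $y_{l,t}$. Consider any column whose first two blocks are $(\nu,\nu')$. Its score against the key $u$ in head $h$ is $(a_h\phi_u+a_h'\phi_{u+1})^\top(\nu'-\nu)$. Since $f_{h,k}=0$ for $k\le0$, the next layer adds
\[
\Big(\frac1n\sum_{t=0}^{n-1}y_{l,t}e_t\Big)^\top(\nu'-\nu)
\]
to the last entry of that column. By induction, $y_{l,t}=R_{t+1}+w_l^\top(\gamma\phi_{t+1}-\phi_t)$, and the last entry of the query is $-w_l^\top\phi(s)$.

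By Appendix~\ref{app:prelim} and the choice of $a_h,a_h'$, the recursion converges as $n\to\infty$ to $w_{l+1}=w_l+b(g)-A(g)w_l$ with $g=g_\gamma$. For the limiting iterates, Lemmas~\ref{lem:fixed} and~\ref{lem:blaschke} give $\norm{\Phi(w_L-w_g)}\le(1-(1-\kappa)\omega)^L\norm{w_g}_2$. They also give
\[
\sqrt\omega\,\norm{w_g}_2\le\norm{\Phi w_g}\le(1+\alpha)\norm v\le2\alpha/(1-\gamma).
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
We first construct the hard task. In it, only finitely many lags contribute to $b(g)$, so $b(g)$ is defined for every bounded symbol.

\begin{lemma}\label{lem:hard}
Let $\fV$ be any finite-dimensional space of bounded symbols, and let $\fE$ be its causal part. For $0\le\alpha<(1-\kappa(\fE,\gamma)^2)^{-1/2}$, there is a task with $d=1$ such that
\[
\E R_1=0,\qquad b(g)=0\ \text{ for all }g\in\fV,\qquad\norm v>\alpha\norm{\Pi v-v}.
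\]
If $\alpha<(1-\kappa(\fV,\gamma)^2)^{-1/2}$, the reward can be taken to depend only on the current state.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\fE,\gamma)$ and $\fF\doteq(1-\gamma z)\fE$. Fix $0<\epsilon<\frac12$.

\medskip\noindent\textbf{Claim 1.} \emph{There are polynomials $\psi,\chi$ of unit $L^2$ norm with $\chi\perp\fF\psi$ and $\ip\chi\psi\ge(1-2\epsilon)\kappa$.}

If $\kappa=0$, take $\psi=1$ and any unit polynomial $\chi\perp\fF$, with a suitable sign. Now let $\kappa>0$. Let $W$ be the convex set of nonnegative even trigonometric polynomials with integral $1$. For $e\in\fF$, the function $|1-e|^2$ is even. Testing it against symmetrized translates of the Fej\'er kernels gives
\[
\sup_{w\in W}\int|1-e|^2w=\norm{1-e}_\infty^2\ge\kappa^2 .
\]
The set $\fF_\epsilon\doteq\{e\in\fF:\epsilon\int|1-e|^2\le1\}$ is nonempty, convex and compact. The integral above is continuous and convex in $e$. It is linear in $w$ and continuous in the supremum norm. By Sion's minimax theorem, some $w\in W$ satisfies $\int|1-e|^2w\ge(1-\epsilon)\kappa^2$ for all $e\in\fF_\epsilon$.

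By the Fej\'er--Riesz theorem, $(1-\epsilon)w+\epsilon=|\psi|^2$ for a real polynomial $\psi$, which has unit norm. Then
\[
\norm{\psi-e\psi}_{L^2}\ge(1-\epsilon)\kappa\qquad\text{for all }e\in\fF .
\]
Indeed, on $\fF_\epsilon$ this follows from the choice of $w$, and outside $\fF_\epsilon$ the left side exceeds $1$.

Project $\psi$ onto the orthogonal complement of $\fF\psi$ in $H^2$ and normalize. The result has inner product at least $(1-\epsilon)\kappa$ with $\psi$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So polynomials are dense in this complement, and Claim~1 follows.

\medskip\noindent\textbf{Claim 2.} \emph{There is a polynomial $u$ such that}
\begin{equation}\label{eq:cancel}
\ip\chi{(1-\gamma z)g\psi}+\sum_{i\ge0}u_i\,g_{-i-1}=0\qquad\text{for all }g\in\fV .
\end{equation}

The first term is a linear functional on $\fV$. By Claim~1 it vanishes on $\fE$, which is the common kernel of the functionals $g\mapsto g_{-i-1}$, $i\ge0$. Since $\fV$ is finite-dimensional, it is a finite linear combination of those functionals.

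\medskip\noindent\textbf{The task.}
Let $\xi_t,\zeta_t$ be independent uniform signs, and let $\ell$ exceed the degrees of $\psi,\chi,u$. The state is $S_t\doteq(\xi_{t-i},\zeta_{t-i})_{0\le i\le\ell}$. This chain is finite, irreducible and aperiodic. Write $(\psi\xi)_t\doteq\sum_i\psi_i\xi_{t-i}$, and similarly for the other polynomials. For $\eta>0$, set
\[
\phi_t\doteq(\psi\xi)_t+\eta\,(u\zeta)_t,\qquad R_{t+1}\doteq(\chi\xi)_t-\gamma(\chi\xi)_{t+1}+\zeta_{t+1}/\eta .
\]
Regarding $(\xi_{t+1},\zeta_{t+1})$ as an action puts the reward in the form $r(S_t,A_t)$. The reward has mean zero, and telescoping gives $v(S_t)=(\chi\xi)_t$.

For every integer $k$ we have $\E[(\psi\xi)_0(\chi\xi)_k]=\ip\chi{z^k\psi}$. Also, $\E[(u\zeta)_0\zeta_{k+1}]$ equals $u_{-k-1}$ for $k<0$ and vanishes for $k\ge0$. Hence $b(g)$ is the left side of \eqref{eq:cancel}, and it vanishes on $\fV$.

The cosine between $v$ and $\phi$ is $c=\ip\chi\psi/(1+\eta^2\norm u_{L^2}^2)^{1/2}$. We have $\norm v=1$ and $\norm{\Pi v-v}=\sqrt{1-c^2}$. Taking $\epsilon$ small and then $\eta$ small gives $\alpha\sqrt{1-c^2}<1$.

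\medskip\noindent\textbf{State rewards.}
Repeat Claim~1 with $\fF=(1-\gamma z)\fV$ and $\kappa=\kappa(\fV,\gamma)$, taking complements in $L^2$. Now $\chi$ is a Laurent polynomial. Multiply $\psi$ and $\chi$ by a common power of $z$, so that both are polynomials and $\chi_0=0$. This preserves the conclusions of Claim~1, and \eqref{eq:cancel} holds with $u=0$. Drop both $\zeta$ terms from the task. Since $\chi_0=0$, the reward $R_{t+1}$ is a function of $S_t$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exact}]
Take the task of Lemma~\ref{lem:hard}, rescaled to be regular, and its copy with reward $-r$. The entries of $\bar G_h$ that pair the reward with a feature vanish by \eqref{eq:blocks}. Those that pair it with a constant row vanish because $\E R_1=0$. All other entries are unaffected by the sign of $r$. So the two tasks have the same $\bar G$, and hence the same $\hat v$. Their value functions are $v$ and $-v$, and
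\[
\max\{\norm{\hat v-v},\norm{\hat v+v}\}\ge\norm v .
\]
This proves \eqref{eq:fail}. The gap $\norm v-\alpha\norm{\Pi v-v}$ is positive and does not depend on the transformer. So $\alpha$ is not achievable.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exact}]
We may assume $\sup_\Gamma\kappa(\fE,\gamma)<1$. Fix $\kappa'$ strictly between this supremum and $1$, and fix $d,\omega,\epsilon$. We show that $(1-\kappa'^2)^{-1/2}$ is achievable. Include the row $\gamma$ in the prompt. Let $\mathcal C$ be the closure of the set of all $\bar G$ that arise from $\omega$-regular tasks and $\gamma\in\Gamma$. This set is compact.

\medskip\noindent\textbf{Claim 1.} \emph{The discount factor extends to a continuous function $\mathcal C\to\Gamma$, and $0\notin\mathcal C$.}

If every $f_h(1)$ were zero, then every $g\in\fV$ would vanish at $1$, giving $\kappa(\fE,\gamma)=1$. So some $f_h(1)\ne0$. The diagonal entry of $\bar G_h$ in the row $\gamma$ equals $\gamma^2f_h(1)$, and $\gamma\ge\gamma_->0$.

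\medskip\noindent\textbf{Claim 2.} \emph{Some continuous $w:\mathcal C\to\R^d$ satisfies $\norm{\Phi w(\bar G)-v}\le(1-\kappa'^2)^{-1/2}\norm{\Pi v-v}$ on all these tasks.}

A minimizer $g\in\fE$ at one discount factor satisfies $\norm{1-(1-\gamma z)g}_\infty\le\kappa'$ at all nearby ones. This constraint is convex in $g$. A finite partition of unity on $\Gamma$ therefore gives a continuous choice $\gamma\mapsto g^\gamma\in\fE$ that satisfies it everywhere. By Claim~1 and Appendix~\ref{app:prelim}, $A(g^\gamma)$ and $b(g^\gamma)$ are continuous functions on $\mathcal C$. The bound on $\norm{I-A}_2$ in Lemma~\ref{lem:fixed} passes to the closure. So $w\doteq A(g^\gamma)^{-1}b(g^\gamma)$ is continuous, and Lemma~\ref{lem:fixed} gives the error bound.

\medskip\noindent\textbf{Claim 3.} \emph{For every $\R^d$-valued polynomial $p$ without constant term, some transformer outputs $\phi(s)^\top p(G_1,\dots,G_K)$.}

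Let $E_{ij}$ denote the matrix units. Consider a layer in which only head $h$ is active, with $P=cE_{ti}$ and $Q=E_{ju}$. Here $i,j$ are original rows, which are never overwritten, and $t$ is a memory row. This layer adds $c\,G_h[i,j]$ times row $u$ to row $t$. Starting from a feature row and passing through fresh memory rows, we can multiply that feature by any monomial of positive degree. Let the last multiplication write into the bottom row, with minus the desired coefficient. Repeating this for each monomial proves the claim.

\medskip
Polynomials without constant term separate the points of $\mathcal C$. By Claim~1 they have no common zero there. The Stone--Weierstrass theorem gives such a $p$ with $\norm{p-w}_2\le\epsilon$ on $\mathcal C$. Claims~2 and~3 now show that $(1-\kappa'^2)^{-1/2}$ is achievable. Let $\kappa'$ decrease to the supremum.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:masks} and \ref{cor:tdl}}\label{app:cors}
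\begin{proof}[Proof of Corollary \ref{cor:masks}]
We have $k_\beta/z=1/z+\beta k_\beta$ and $k_\beta^*=1+\beta k_\beta^*/z$. So $\fV$ is spanned by the causal symbols $1,k_{\beta_h}$ and by the symbols $1/z,\,k_{\beta_h}^*/z$, which are supported on negative indices. For $K\ge1$ this holds with or without the TD(0) mask. Hence $\fE=\operatorname{span}\{k_0,k_{\beta_1},\dots,k_{\beta_K}\}$, and the formula follows from Theorem~\ref{thm:exact} and Lemma~\ref{lem:blaschke}.

For the inequality, use $\frac{\gamma-\beta}{1-\beta\gamma}=\tanh(\operatorname{artanh}\gamma-\operatorname{artanh}\beta)$. Put $\varrho\doteq\log T/(4K+2)$. The closed interval $\operatorname{artanh}\Gamma$ has length $(2K+1)\varrho$. The positive reals at distance less than $\varrho$ from $0$ or from some $\operatorname{artanh}\beta_h$ form an open set of measure at most $(2K+1)\varrho$. This set cannot cover the interval. At an uncovered point,
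\[
1-\kappa^2\le1-(\tanh\varrho)^{2(K+1)}\le(K+1)/\cosh^2\varrho\le4(K+1)e^{-2\varrho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tdl}]
The fixed point solves $A(g)w=b(g)$ for $g=k_{\gamma\lambda}$, and thus for every nonzero multiple of $k_{\gamma\lambda}$. By Lemma~\ref{lem:blaschke} with $m=1$, some multiple has error $\kappa=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. That multiple is nonzero because $\kappa<1$. Lemma~\ref{lem:fixed} gives the factor $(1-\kappa^2)^{-1/2}$, which is the stated constant. For sharpness, apply Lemma~\ref{lem:hard} to $\fV=\operatorname{span}\{k_{\gamma\lambda}\}$. On the resulting task $w=0$, so the error is $\norm v$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:width} and Theorem \ref{thm:heads}}\label{app:heads}
\begin{proof}[Proof of Lemma \ref{lem:width}]
Write $\delta=\delta_m$. For $0\le i,j\le m$ define
\[
N_{ij}\doteq\ip{k_{\gamma_i}}{k_{\gamma_j}}=\frac1{1-\gamma_i\gamma_j},\qquad D\doteq\operatorname{diag}((-1)^j),\qquad Y\doteq|N^{-1}|\,N .
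\]
Absolute values and the relation $\le$ are entrywise, and $\rho$ denotes the spectral radius.

\medskip\noindent\textbf{Claim 1.} $\rho(Y)\le\delta^{-2}$.

We have $1-\gamma_i\gamma_j=\frac12(1+\gamma_i)(1+\gamma_j)(\sigma(\gamma_i)+\sigma(\gamma_j))$. By Cauchy's determinant formula, all minors of $N$ are positive. So $N^{-1}$ has checkerboard signs, and $Y=DN^{-1}DN=(DND)^{-1}N$.

We next use the standard argument behind Pick's inequality. Multiplication by $B$ is an isometry of $H^2$. Its adjoint is a contraction that maps $k_{\gamma_j}$ to $B(\gamma_j)k_{\gamma_j}$. By \eqref{eq:zolo}, this gives $\delta^2DND\preceq N$. Conjugating by $D$ gives $\delta^2N\preceq DND$. So all eigenvalues of $Y$ lie in $(0,\delta^{-2}]$, which proves Claim~1.

\medskip
Let $\kappa\doteq\max_j\kappa(\fE,\gamma_j)$. Choose $g_j\in\fE$ such that $q_j\doteq1-(1-\gamma_jz)g_j$ has $\norm{q_j}_\infty\le\kappa$. These $m+1$ symbols are linearly dependent, and $g_j=(1-q_j)k_{\gamma_j}$. Hence some real $c\ne0$ satisfies
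\begin{equation}\label{eq:dep}
\sum_jc_jk_{\gamma_j}=\sum_jc_jq_jk_{\gamma_j}.
\end{equation}

\noindent\textbf{Claim 2.} \emph{If $\fE$ is causal, then $\kappa\ge\delta^2$.}

Each $q_j$ extends holomorphically to the open disc, where it is bounded by $\kappa$. Evaluating \eqref{eq:dep} at $\gamma_0,\dots,\gamma_m$ gives $|Nc|\le\kappa N|c|$. Thus $|c|\le|N^{-1}||Nc|\le\kappa Y|c|$. Iterating gives $|c|\le(\kappa Y)^p|c|$ for all $p\ge1$. Since $c\ne0$, we get $\kappa\rho(Y)\ge1$, and Claim~1 applies.

\medskip\noindent\textbf{Claim 3.} \emph{Whether or not $\fE$ is causal, $\kappa\ge\delta/\sqrt2$.}

Fix $z$ on the circle. Each $k_{\gamma_j}(z)$ has positive real part, and its imaginary part has the sign of $\operatorname{Im}z$. So these numbers lie in one closed quadrant. From \eqref{eq:dep}, and then by projecting onto the bisector of that quadrant,
\begin{equation}\label{eq:pointwise}
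\Big|\sum_jc_jk_{\gamma_j}(z)\Big|\le\kappa\sum_j|c_j|\,|k_{\gamma_j}(z)|\le\sqrt2\,\kappa\,\Big|\sum_j|c_j|\,k_{\gamma_j}(z)\Big| .
\end{equation}
This holds almost everywhere, and hence everywhere by continuity. Write $|c|=\Delta c$, where $\Delta$ is a diagonal matrix of signs. Squaring and integrating gives $c^\top Nc\le2\kappa^2\,c^\top\Delta N\Delta c$. Therefore $2\kappa^2\rho(N^{-1}\Delta N\Delta)\ge1$. On the other hand, $|N^{-1}\Delta N\Delta|\le Y$, so $\rho(N^{-1}\Delta N\Delta)\le\rho(Y)\le\delta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heads}]
Write $\delta=\delta_{2K}$. By \eqref{eq:diff} and \eqref{eq:dim}, the trace space of the difference masks is the span of the $2K$ symbols $k_{\beta_i}$. Lemma~\ref{lem:blaschke}, \eqref{eq:zolo} and Theorem~\ref{thm:exact} then give $\alpha(f,\Gamma)=\bar\alpha$. For arbitrary masks, \eqref{eq:dim}, Lemma~\ref{lem:width} and Theorem~\ref{thm:exact} give the lower bound in
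\begin{equation}\label{eq:sandwich}
\frac1{1-\max\{\delta^4,\delta^2/2\}}\le\alpha_K^2\le\frac1{1-\delta^2}.
\end{equation}

(a) We get $\alpha_K^2\ge\bar\alpha^2/(1+\delta^2)\ge\bar\alpha^2/2$. Also,
\[
\frac{\alpha_K^2-1}{\bar\alpha^2-1}\ge\max\Big\{\frac{\delta^2}{1+\delta^2},\ \frac{1-\delta^2}{2-\delta^2}\Big\}\ge\frac13,
\]
using the first term when $\delta^2\ge\frac12$ and the second otherwise.

(b) Let $s\doteq\sqrt{1-\delta^4}$. By \eqref{eq:sandwich}, $1/s\le\alpha_K\le\sqrt2/s$. By \eqref{eq:grotzsch} and \eqref{eq:zolo}, $\Lambda(s)=\Lambda(1/T)/(8K)$. Applying the inequalities in \eqref{eq:grotzsch} to both sides gives $\frac14T^{1/(8K)}<1/s<(4T)^{1/(8K)}$. Finally, $\sqrt2\cdot4^{1/8}<2$.

(c) By \eqref{eq:grotzsch} and \eqref{eq:zolo},
\[
\exp(-2\pi^2K/\log T)<\delta^2<4\exp(-2\pi^2K/\log(4T)).
\]
By \eqref{eq:sandwich}, $\alpha_K^2\le1+\epsilon$ forces $\delta^2\le2\epsilon$, and it is implied by $\delta^2\le\epsilon/2$.
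\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}\label{app:robust}
\begin{proof}
Define $f_h^{(n)}(z)\doteq\frac1n\sum_{t,u}M_h[t,u]z^{t-u}$. On the circle, this is bounded by the operator norm of $M_h$. Pass to a subsequence along which, for every $h$, the numbers $f_h^{(n)}(1)$ converge and $f_h^{(n)}$ converges weak-$*$ to a bounded symbol $f_h$. Define $\fV$ and $\fE$ from these limits. As before, $\dim\fV\le4K$ and $\dim\fE\le2K$.

Consider either kind of task in Lemma~\ref{lem:hard}. Write $x_t=\bar x+\tilde x_t$, where $\bar x$ holds the constant rows and $\tilde x_t$ is a finite moving average of independent signs. Each entry of $nG_h$ is a constant plus a linear form plus a quadratic form in $O(n)$ signs. The masks and the moving averages have bounded operator norms. So the linear form has Euclidean norm $O(\sqrt n)$, and the quadratic form has Frobenius norm $O(\sqrt n)$. Each entry of $G_h$ therefore has variance $O(1/n)$. Moreover,
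\[
\E G_h=f_h^{(n)}(1)\,\bar x\bar x^\top+\sum_kf_{h,k}^{(n)}\,\E[\tilde x_k\tilde x_0^\top],
\]
where the sum runs over a fixed finite set of lags. Thus $G_h$ converges in probability along the subsequence. Its limit satisfies \eqref{eq:blocks} and, as in Appendix~\ref{app:exact}, is unchanged by the sign of the reward. So the argument for \eqref{eq:fail} applies. Part (a) now follows from Lemmas~\ref{lem:width} and~\ref{lem:hard}.

For (b), let $\kappa\doteq\sup_\Gamma\kappa(\fV,\gamma)$ and $X\doteq(1-\kappa^2)^{-1}$. By the last statement of Lemma~\ref{lem:hard}, every $\alpha<\sqrt X$ is excluded by tasks with state rewards. Lemma~\ref{lem:width} gives $\kappa\ge\delta_{4K}/\sqrt2$. It remains to show that $\sqrt X\ge\frac14T^{1/(16K)}$.

Put $\theta\doteq T^{1/(4K)}$. Choose $4K+1$ discount factors in $\Gamma$ at which $\sigma$ takes the values $\sigma_j=\sigma(\gamma_+)\theta^j$, $0\le j\le4K$. Linear dependence gives the first inequality of \eqref{eq:pointwise} for these points. At $z=(1-\mathrm i\tau)/(1+\mathrm i\tau)$ we have $1-\gamma z=(1+\gamma)(\sigma(\gamma)+\mathrm i\tau)/(1+\mathrm i\tau)$. After rescaling the coefficients, some real $c\ne0$ therefore satisfies
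\[
\Big|\sum_j\frac{c_j}{\sigma_j+\mathrm i\tau}\Big|\le\kappa\sum_j\frac{|c_j|}{|\sigma_j+\mathrm i\tau|}\qquad\text{for all }\tau\in\R .
\]
Let $p$ maximize $|c_p|/\sqrt{\sigma_p}$, and take $\tau=\sigma_p$. Term $p$ has modulus $|c_p|/(\sqrt2\sigma_p)$. Any other term $j$ has modulus at most
\[
|c_j|/\max\{\sigma_j,\sigma_p\}\le\theta^{-|j-p|/2}\,|c_p|/\sigma_p .
\]
So the other terms total at most $\nu\doteq2\sqrt2/(\sqrt\theta-1)$ times term $p$ in modulus, and $\kappa\ge(1-\nu)/(1+\nu)$. If $\nu<1$, this gives $X\ge1/(4\nu)$. If $\nu\ge1$, the same bound follows from $X\ge1$. Hence
\[
T^{1/(8K)}=\sqrt\theta=1+2\sqrt2/\nu\le(1+8\sqrt2)X\le16X.\qedhere
\]
\end{proof}

\end{document}
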